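\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathbb D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\M}{\mathsf M}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\code}{\mathrm{code}}

\title{Real-Time Analytic Computation from ReLUs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
We translate recurrent ReLU computations with invertible branches into real-analytic diffeomorphisms of a closed ball, step for step and with no accumulated error.
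The gates are softened at one finite temperature, while the data are moved by the monodromy of a linear differential equation, which the softening does not perturb.
As a result, an analytic diffeomorphism of the six-dimensional ball simulates a universal Turing machine in real time, with robust encodings and a fixed readout margin.
This refutes the step-for-step form of a 1998 conjecture of Moore; the known counterexample to its weaker form slows down without bound.
A polynomial vector field on the seven-dimensional sphere does the same in continuous time.

\tableofcontents

\section{Introduction}\label{sec:intro}

We show how to turn a recurrent ReLU computation into a real-analytic diffeomorphism of a closed ball.
One iteration performs one step, and no error accumulates however long the computation runs.

The motivation is a conjecture of \citet{moore98}: no analytic map of a compact space simulates a universal Turing machine under reasonable encodings.
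If either analyticity or compactness is dropped, there are simulations that use one iteration per machine step \citep{moore91,ss95,km99}.
With both in place, rigidity gets in the way.
A tape stored in the digits of a bounded number must be updated exactly, by different rules on different regions.
An analytic map that follows one affine rule on an open set follows it everywhere.

\citet{cmp22} refuted the conjecture when simulation means only that halting reduces to reaching an open set.
They slow down a polynomial flow on $\R^{17}$ and compactify it to a sphere.
Every simulating orbit then converges to the north pole.
The number of iterations per machine step tends to infinity, and so does the precision needed to read the machine's state.
\citet{cr24} later made the notion of a reasonable simulation precise, and achieved one iteration per step with a $C^\infty$ diffeomorphism.
To our knowledge, no analytic example on a compact space with bounded slowdown has been given.

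A related translation method is that of \citet{hu26}.
They build a construction with ReLUs, replace each ReLU by a soft gate of the form $s\,\sigma(\lambda s+\mathrm{const})$, and control the error layer by layer.
The result is analytic, but the inverse temperature $\lambda$ grows exponentially with the depth.
A recurrent computation has unbounded depth, so this bound gives no finite $\lambda$.
We avoid that dependence by keeping the data out of the gates.
The gates only steer a complex number $z$ around the poles of a linear differential equation, and the data are transported along the path of $z$.
The outcome depends only on the homotopy class of the path, which a small steering error does not change.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An Exact Translation Theorem (Theorem~\ref{thm:translate}).}
Every piecewise affine system with separated, invertible branches is reproduced exactly by an analytic diffeomorphism of a ball.
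One temperature serves for all times.
\item \textbf{Real-Time Analytic Universality (Theorem~\ref{thm:moore}).}
Every Turing machine with $h$ tapes is simulated step for step by an analytic diffeomorphism of the ball of dimension $4h+2$.
The code regions have interior, the readout has a fixed margin, and encoding and decoding take linearly many arithmetic operations.
\item \textbf{Flows, Manifolds and a Limitation (Propositions~\ref{prop:flow}--\ref{prop:exact}).}
The simulation also runs in a bounded polynomial differential equation with rational coefficients, and on every closed analytic manifold of large enough dimension.
The margin readout cannot be replaced by an exact analytic one.
\end{itemize}

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions.
Section~\ref{sec:main} states the translation theorem, and Section~\ref{sec:implications} its consequences.
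Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Translating ReLU Constructions.}
\citet{hu26} compile feedforward ReLU networks into softmax attention with explicit resource bounds.
We borrow their soft gate and their layerwise error recursion (Lemma~\ref{lem:soft}) as one way to make our controller analytic.
Their translation is approximate and has finite depth.
Ours is exact on the data and can be iterated forever.

\paragraph{Universality without Analyticity.}
\citet{moore91}, \citet{kcg94} and \citet{ss95} store a tape in a Cantor set and update it by piecewise affine maps.
We use the same kind of code.
Our definition of simulation follows \citet{cr24}, who construct a robustly universal smooth diffeomorphism of the disk.

\paragraph{Universality with Analyticity.}
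On unbounded domains, \citet{km99} give closed-form universal maps, and \citet{gcb08} give robust polynomial differential equations.
\citet{bgp17} characterize polynomial time by the length of solutions of such equations, with polynomial overhead.
\citet{bournez26} shows that polynomial maps can neither round uniformly nor select phases exactly.
On compact domains, the sigmoid networks of \citet{ks96} are universal with exponential slowdown, and the example of \citet{cmp22} is discussed above.
\citet{ry26} find a logistic map whose observation problem is as hard as the halting problem.
None of these compact examples is a step-for-step simulation.

\paragraph{Computation by Homotopy.}
It is an old idea to protect an operation by making it depend only on a homotopy class.
It appears in the analog counters of \citet{brockett89} and in topological quantum computation \citep{kitaev03}.
\citet{giorgadze02} proposes monodromy matrices as quantum gates.
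In our setting the path is not supplied from outside: the transported data choose it through analytic feedback.
Pulling the control variable toward a target follows \citet{branicky95}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We identify $\C^m$ with $\R^{2m}$.
We write $|\cdot|$ for the Euclidean norm and $\B_R$ for the closed ball of radius $R$ about the origin.
\emph{Analytic} means real-analytic; on $\B_R$ it means analytic on a neighborhood.
A polynomial on $\C^m$ may involve both real and imaginary parts.
Let $U$ be the open upper half-plane.
For $q\in\mathbb N$, put $z_q=4q+2i$ and $\D_q=\{z:|z-z_q|\le1\}\subset U$.

\paragraph{ReLU Networks and Branching Systems.}

\begin{definition}[ReLU Network and Its Softening]
A ReLU network is a map $u=A_L\circ\relu\circ\cdots\circ\relu\circ A_1$ with $A_1,\dots,A_L$ affine.
Its softening $u_\lambda$ replaces each $\relu(s)$ by $s\,\sigma(\lambda s)$, where $\sigma(t)=1/(1+e^{-t})$.
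\end{definition}

\begin{definition}[Branching System]
A branching system $f$ on $\C^d$ has finitely many branches $\nu$.
A branch consists of states $q_\nu,q'_\nu\in\mathbb N$, a compact guard $K_\nu\subset\C^d$, and an invertible complex-affine map $G_\nu$.
Distinct branches with the same $q_\nu$ have disjoint guards.
We set $f(q_\nu,v)=(q'_\nu,G_\nu(v))$ for $v\in K_\nu$.
\end{definition}

For example, let a ReLU network on $\R^d$ agree with an invertible affine map near each point of a compact set $K$.
Grouping the points by that map splits $K$ into disjoint relatively open sets.
By compactness these are finite in number and compact.
So the network is a one-state branching system on $K$.

\paragraph{Machines and Simulation.}
A \emph{$k$-stack machine} $\M$ has finitely many states $q\in\mathbb N$ and a finite alphabet $\Sigma$.
A configuration is $s=(q,w_1,\dots,w_k)$ with $w_j\in\Sigma^*$, and its size is $|s|=1+\sum_j|w_j|$.
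In one step, $\M$ reads $q$ and the top symbols $a_j\in\Sigma\cup\{\bot\}$, where $\bot$ means an empty stack.
From these it chooses a new state and words $v_j\in\Sigma^*$.
It removes each $a_j\ne\bot$ and puts $v_j$ on stack $j$.
The result is written $\M(s)$.
A Turing machine with $h$ tapes is, step for step, a $2h$-stack machine.

\begin{definition}[Robust Real-Time Simulation]\label{def:sim}
A map $F:\B_R\to\B_R$ simulates $\M$ robustly in real time if there are disjoint compact regions $\cR_s\subset\B_R$, points $\Enc(s)$ and a constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] $F(\cR_s)\subset\cR_{\M(s)}$ for every configuration $s$.
\item[(ii)] $\cR_s$ is the closure of its interior and contains the ball of radius $c^{|s|}$ about $\Enc(s)$.
\item[(iii)] If $s$ and $s'$ differ in the state or in a top symbol, then $\cR_s$ and $\cR_{s'}$ are at distance at least $c$.
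\item[(iv)] One can compute $\Enc(s)$ from $s$, and $s$ from any point of $\cR_s$, with $O(|s|)$ arithmetic operations and comparisons and finitely many computable constants.
\end{enumerate}
\end{definition}

\citet[Definitions 1.1 and 1.3]{cr24} also require $\cR_s$ to be the \emph{whole} set on which the decoder returns $s$.
Remark~\ref{rem:cr} obtains this for the machine extended by a clock stack.

\paragraph{Monodromy.}
Consider an equation
\begin{equation}\label{eq:linear}
\frac{dy}{dz}=\Omega(z)y+\psi(z),\qquad y\in\C^m,
\end{equation}
whose coefficients are rational functions of $z$ with finite poles in a finite set $P\subset\R$.
Let $\Pi\in\C[z]$ clear the denominators and vanish only on $P$.
On points $x=(z,y)\in\C^{m+1}$, define the polynomial vector field
\[
X(x)=\Pi(z)\,\bigl(1,\ \Omega(z)y+\psi(z)\bigr).
\]
A \emph{chart} is a map $\xi(z,y)=\alpha(z)+\beta(z)y$ on $U\times\C^m$ that is constant along solutions, with $\alpha,\beta$ holomorphic and $\beta(z)$ an invertible matrix.
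It labels the solutions over $U$.

Let $\gamma$ be a path in $\C\setminus P$ with both endpoints in $U$.
Continuing solutions along $\gamma$ changes their labels by an invertible affine map $G_\gamma$.
By the monodromy theorem, $G_\gamma$ is unchanged under homotopies in $\C\setminus P$ that keep the endpoints in $U$.
These maps form the \emph{monodromy group}.
Each of its elements arises from a path with any prescribed endpoints in $U$.

\section{Main Result: Translation Theorem}\label{sec:main}

We store the state $q$ approximately, as a point $z\in\D_q$, and the data exactly, as the label $\xi(z,y)$.
We first translate one step, assuming that a suitable equation \eqref{eq:linear} is given.

\begin{lemma}[Exact Translation of One Step]\label{lem:step}
Let $f$ be a branching system on $\C^m$ whose maps $G_\nu$ lie in the monodromy group of \eqref{eq:linear}.
There are $R>0$, a ReLU network $u:\R\times\C^{m+1}\to\C$ and $\lambda_0>0$ with the following property.
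For every $\lambda\ge\lambda_0$, the time-one map $F$ of
\begin{equation}\label{eq:flow}
\dot x=(R^2-|x|^2)\,u_\lambda(t,x)\,X(x)
\end{equation}
is an analytic diffeomorphism of $\B_R$.
If $x=(z,y)$ has $z\in\D_{q_\nu}$ and $\xi(x)\in K_\nu$, then $|x|<R$, and $F(x)=(z',y')$ satisfies
\[
z'\in\D_{q'_\nu},\qquad \xi(F(x))=G_\nu(\xi(x)).
\]
The same holds with $u_\lambda$ replaced by a suitable polynomial with coefficients in $\mathbb Q(i)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:step}.
\end{proof}

The identity for $\xi$ has no error term, so it can be iterated.
A classical theorem supplies the equation \eqref{eq:linear} for any branching system.

\begin{theorem}[Translating Branching Systems to Analytic Diffeomorphisms]\label{thm:translate}
Let $f$ be a branching system on $\C^d$.
There are pairwise disjoint embedded discs $Z(q,v)\subset\C^{d+2}$, and an analytic diffeomorphism $F$ of a ball $\B_R\subset\C^{d+2}$ given by \eqref{eq:flow}, such that
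\[
F^n\bigl(Z(q,v)\bigr)\subset Z\bigl(f^n(q,v)\bigr)
\]
whenever $n\ge1$ and $f^n(q,v)$ is defined.
The inverse temperature does not depend on $n$.
\end{theorem}
\begin{proof}
Section~\ref{sec:sketch} gives an outline, and Appendix~\ref{app:translate} gives the proof.
\end{proof}

Three features of the translation are used below.
\begin{itemize}
\item \textbf{Exact.} The gates make errors at every step, but none of these errors reaches the data.
\item \textbf{Bounded.} No variable, gain or waiting time grows during the computation.
\item \textbf{Flexible.} Any analytic controller uniformly close to $u$ on a certain compact set also works. It may be a polynomial or a softmax attention network.
\end{itemize}

\section{Implications of Translation Theorem}\label{sec:implications}

\subsection{Real-Time Analytic Universality}

For stacks, one explicit scalar equation is enough:
\begin{equation}\label{eq:stack}
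\frac{dy}{d\zeta}=1-\frac{2i\zeta}{1-\zeta^2}\,y .
\end{equation}
In a suitable chart, a counterclockwise loop around the pole $b\in\{-1,1\}$ acts by
\begin{equation}\label{eq:push}
g_b(\xi)=b+\rho\,(\xi-b),\qquad\rho=e^{-2\pi}.
\end{equation}
This pushes the bit $b$ onto a Cantor-coded stack.
The reverse loop pops it.

\begin{theorem}[Moore's Conjecture Fails in Real Time]\label{thm:moore}
Every $k$-stack machine is simulated robustly in real time by an analytic diffeomorphism of a closed ball in $\R^{2k+2}$.
It can be taken to be the time-one map of a time-dependent polynomial vector field with rational coefficients.
In particular, dimension six suffices for a universal Turing machine.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:moore}.
\end{proof}

The field $X$ and the chart depend only on $k$.
The transition rule enters only through the scalar controller, so the encoder and decoder do none of the computing.
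Table~\ref{tab} compares the theorem with earlier results.

\begin{table}[ht]
\centering\small
\caption{\textbf{Simulations of a universal Turing machine by iterated maps.}}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Result & Regularity & Domain & Slowdown\\
\midrule
\citet{ss95} & piecewise linear & cube & bounded\\
\citet{cr24} & $C^\infty$ & disk & none\\
\citet{km99} & analytic & $\R^2$ & none\\
\citet{ks96} & analytic & cube & exponential\\
\citet{cmp22} & analytic & $17$-sphere & unbounded\\
Theorem~\ref{thm:moore} & analytic & $6$-ball & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Polynomial Flows and Other Manifolds}

\paragraph{Bounded Polynomial Differential Equations.}
One more complex variable makes the system autonomous.

\begin{proposition}[Real-Time Polynomial Flows]\label{prop:flow}
For every $k$-stack machine $\M$, there is a polynomial vector field with rational coefficients tangent to the sphere
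\[
\{(x,\omega)\in\C^{k+1}\times\C:\ |x|^2+|\omega|^2=R^2\}
\]
of dimension $2k+3$, with the following property.
If $x(0)\in\cR_s$ and $\omega(0)>0$, then $x(2\pi n)\in\cR_{\M^n(s)}$ for every $n\ge0$.
Here $R$ and $\cR_s$ are as in Theorem~\ref{thm:moore}.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:flow}.
\end{proof}

Thus $T$ steps of a multitape Turing machine cost time $O(T)$ and trajectory length $O(T)$, with all variables bounded independently of the input.
For our Cantor encoding of the input, this replaces the polynomial overhead of \citet{bgp17} by a constant factor.

\paragraph{Arbitrary Manifolds.}
The topology of the state space is no obstacle.

\begin{proposition}[Every Closed Analytic Manifold]\label{prop:manifold}
Let $\M$ be a $k$-stack machine, and let $\cM$ be a closed analytic manifold of dimension $n\ge2k+2$.
Then $\cM$ has an analytic diffeomorphism that, in one analytic coordinate patch, maps $\cR_s\times\B'$ into $\cR_{\M(s)}\times\B'$ for every $s$.
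Here $\B'$ is the closed unit ball of $\R^{n-2k-2}$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:manifold}.
\end{proof}

\subsection{Exact Readouts Are Impossible}

Our simulation reports the state with a margin, and not as an exact value.
Moore's intuition is correct if an exact value is demanded.

\begin{proposition}[Exact Readouts Are Finite-State]\label{prop:exact}
Let $\cM$ be a closed ball or a closed analytic manifold.
Let $F:\cM\to\cM$ and $h:\cM\to\R$ be analytic, and let $V\subset\R$ be finite.
Only finitely many sequences $(h(F^n(x)))_{n\ge0}$ take all their values in $V$, and each of them is eventually periodic.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:exact}.
\end{proof}

\section{Proof Sketch of Theorem~\ref{thm:translate}}\label{sec:sketch}

\paragraph{Step 1: Affine Maps from Loops.}
We choose \eqref{eq:linear} so that each branch map is the monodromy of a path.
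Along any curve with $\dot x=c(t)X(x)$, the variable $y$ solves \eqref{eq:linear} exactly along $z(t)$.
This holds for every scalar control $c(t)$.

\paragraph{Step 2: A Hard Controller.}
During the first half of a step, the controller pulls $z$ toward the center of its disc.
During the second half, it moves $z$ along the path of the active branch.
We schedule the paths so that different branches occupy disjoint tubes in space-time.
One ReLU network can then steer all of them.

\paragraph{Step 3: Softening the Gates.}
By the error recursion of \citet{hu26}, softening changes the controller by $O(1/\lambda)$.
For large $\lambda$, the path of $z$ stays in its tube and keeps its homotopy class.
The data therefore receive exactly the intended map.
The error left in $z$ is absorbed by the first half of the next step.

\section{Concluding Remarks}\label{sec:conclusion}

Analyticity and compactness together do not force a Turing machine simulation to slow down.
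Soft gates suffice for choosing a branch, provided that the branch is executed by monodromy.

\paragraph{Practicality.}
The simulation tolerates a fixed amount of error in the controller at all times.
It does not tolerate general perturbations of $X$.
Some such restriction is necessary, since uniform noise rules out universality on compact domains \citep{bgh13}.
We have not estimated the size or degree of the controller.

\paragraph{Future Directions.}
We leave dimensions two to five open.
Our maps are time-one maps of differential equations.
We do not know whether a polynomial map of a compact set, or a first-order $\tanh$ network, can satisfy Definition~\ref{def:sim} for a universal machine.

\appendix

\section{Proof of Translation Theorem}

\subsection{Auxiliary Lemmas}

\paragraph{Softening a ReLU Network.}
The first lemma is a version of the argument in \citet[Appendix A]{hu26}.

\begin{lemma}\label{lem:soft}
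Let $u$ be a ReLU network with $L$ affine maps, width at most $W$, and weights bounded by $B\ge1$.
Then $u_\lambda$ is analytic, and each coordinate of $u_\lambda-u$ is at most $L(WB)^L/\lambda$ in absolute value.
\end{lemma}
\begin{proof}
The soft gate is analytic, and
\[
|\relu(s)-s\,\sigma(\lambda s)|=\frac{|s|}{1+e^{\lambda|s|}}\le\frac1\lambda .
\]
Let $\eta_l$ be the largest coordinate error after the $l$-th affine map.
Then $\eta_1=0$.
Since $\relu$ is $1$-Lipschitz, $\eta_{l+1}\le WB(\eta_l+1/\lambda)$.
Induction gives the bound.
\end{proof}

\paragraph{A Controller with Fixed Tolerance.}
The next lemma is the core of the construction.

\begin{lemma}\label{lem:tolerance}
Assume the hypothesis of Lemma~\ref{lem:step}.
There are a compact set $\cC\subset\C^{m+1}$, a continuous function $u_*:[0,1]\times\cC\to\C$ vanishing at $t=0$ and $t=1$, and $\epsilon>0$ with the following property.
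Let $x(t)=(z(t),y(t))$ satisfy $\dot x=c(t)X(x)$ on $[0,1]$ with $c$ continuous.
Suppose that
\begin{equation}\label{eq:close}
|c(t)-u_*(t,x(t))|\le\epsilon\quad\text{whenever }x([0,t])\subset\cC .
\end{equation}
If $z(0)\in\D_{q_\nu}$ and $v:=\xi(x(0))\in K_\nu$, then $x$ stays in $\cC$, $z(1)\in\D_{q'_\nu}$, and $\xi(x(1))=G_\nu(v)$.
\end{lemma}

\begin{proof}
\textbf{Paths.}
We construct $C^1$ paths $\gamma_\nu:[\frac12,1]\to\C\setminus P$, with zero velocity at both ends, such that
\[
\gamma_\nu(\tfrac12)=z_{q_\nu},\qquad
|\gamma_\nu(1)-z_{q'_\nu}|\le\tfrac12,\qquad
G_{\gamma_\nu}=G_\nu,
\]
and $\gamma_\nu(t)\ne\gamma_\mu(t)$ whenever $\nu\ne\mu$ and $t>\frac12$.

Choose points $p_\nu,p'_\nu$, all distinct, with $0<|p_\nu-z_{q_\nu}|\le\frac12$ and $|p'_\nu-z_{q'_\nu}|\le\frac12$.
Choose them so that the vectors $p_\nu-z_{q_\nu}$ have distinct directions.
Split $[\frac12,1]$ into an initial interval and one further interval for each branch.
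In the initial interval, each $\gamma_\nu$ moves strictly monotonically along the segment from $z_{q_\nu}$ to $p_\nu$.
In the interval of branch $\nu$, the path $\gamma_\nu$ travels from $p_\nu$ to $p'_\nu$ with monodromy $G_\nu$, while all other paths rest.
Small detours avoid the finitely many resting points without changing the homotopy class in $\C\setminus P$.
Parametrize each piece with zero velocity at its ends.

\textbf{Tubes.}
For $v\in K_\nu$, let $x_\nu(t;v)=(\gamma_\nu(t),y)$, where $y$ is the value of the solution with label $v$ continued along $\gamma_\nu$ up to time $t$.
The compact sets
\[
\Gamma_\nu=\{(t,x_\nu(t;v)):\ t\in[\tfrac12,1],\ v\in K_\nu\}
\]
are pairwise disjoint.
Indeed, for $t>\frac12$ their $z$-coordinates differ.
At $t=\frac12$, either their states differ or their guards are disjoint.
Choose $r\in(0,\frac12)$, smaller than the distance from the paths to $P$, such that the compact tubes
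\[
N_\nu=\{(t,x):\ t\in[\tfrac12,1],\ |x-x_\nu(t;v)|\le r\text{ for some }v\in K_\nu\}
\]
are pairwise disjoint.
Also put
\[
N_0=[0,\tfrac12]\times\Bigl\{x:\ |z-z_q|\le\tfrac32\text{ for some state }q\text{ of }f,\ \ \xi(x)\in\textstyle\bigcup_\nu K_\nu\Bigr\}.
\]
The discs of radius $\frac32$ are disjoint and lie in $U$, so $N_0$ is compact.
Let $\cC$ be the projection of $N_0\cup\bigcup_\nu N_\nu$ to $\C^{m+1}$, and let $S=\max_\cC|X|$.

\textbf{Controller.}
For a gain $\Lambda>0$, define
\[
u_*(t,x)=
\begin{cases}
-\Lambda\pi\sin(2\pi t)\,(z-z_q)/\Pi(z) & \text{on }N_0,\text{ where }|z-z_q|\le\frac32,\\
\gamma_\nu'(t)/\Pi(z) & \text{on }N_\nu,\\
0 & \text{on }\{0,1\}\times\cC .
\end{cases}
\]
These sets overlap only at $t\in\{0,\frac12,1\}$, where the formulas vanish.
By Tietze's theorem, $u_*$ extends continuously to $[0,1]\times\cC$.

On $N_\nu$ we have $u_*X=\gamma'_\nu(t)\,(1,\Omega(z)y+\psi(z))$.
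Let $\Lambda_1$ bound the $x$-derivative of this expression on all the tubes.
Let $C\ge1$ be a Lipschitz constant of $z\mapsto(z,\beta(z)^{-1}(v-\alpha(z)))$ on each of the discs of radius $\frac32$, uniformly in $v\in\bigcup_\nu K_\nu$.
None of $r,S,\Lambda_1,C$ depends on $\Lambda$.
We can therefore choose $\Lambda$ large and $\epsilon$ small so that
\begin{equation}\label{eq:choice}
\bigl(C(e^{-\Lambda}+\epsilon S)+\epsilon S\bigr)\,e^{\Lambda_1}<r .
\end{equation}

\textbf{First Half.}
Write $q=q_\nu$.
As long as $|z-z_q|\le\frac32$, the label $\xi(x(t))$ equals $v$, because $d\xi$ is complex-linear and annihilates $X$.
Hence $(t,x(t))\in N_0$, and \eqref{eq:close} gives
\[
\bigl|\dot z+\Lambda\pi\sin(2\pi t)(z-z_q)\bigr|\le\epsilon S .
\]
By variation of constants,
\[
|z(t)-z_q|\le e^{-\Lambda(1-\cos2\pi t)/2}+\epsilon S<\tfrac32 .
\]
The estimate therefore persists on $[0,\frac12]$.
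The points $x(\frac12)$ and $x_\nu(\frac12;v)$ have the same label, so their distance is at most $C(e^{-\Lambda}+\epsilon S)$.

\textbf{Second Half.}
The curve $x_\nu(\cdot\,;v)$ solves $\dot x=u_*X$.
As long as $|x(t)-x_\nu(t;v)|\le r$, the curve $x$ solves the same equation up to an error of $\epsilon S$.
By Gr\"onwall's inequality and \eqref{eq:choice}, the distance is then strictly less than $r$.
So it stays below $r$ on all of $[\frac12,1]$.
In particular, $x$ stays in $\cC$ and $|z(1)-z_{q'_\nu}|<1$.

\textbf{Exactness.}
The straight-line homotopy between $z|_{[1/2,1]}$ and $\gamma_\nu$ avoids $P$ and keeps both endpoints in $U$.
The two paths thus have the same monodromy $G_\nu$.
The equation $\dot x=cX$ gives $\dot y=(\Omega(z)y+\psi(z))\dot z$ with no error term.
Hence $y(t)$ is the continuation along $z(t)$ of the solution with label $v$, and $\xi(x(1))=G_\nu(v)$.
\end{proof}

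\paragraph{Prescribing the Monodromy.}
Take $P=\{1,\dots,N\}$.
The \emph{standard loop} around $p\in P$ descends within $U$ to a small circle about $p$, runs once around it counterclockwise, and returns.
These loops freely generate the fundamental group of $\C\setminus P$.

\begin{lemma}[Plemelj's Theorem; see {\citealp[Chapter 3]{ab94}}]\label{lem:plemelj}
For any $H_1,\dots,H_N\in\mathrm{GL}_m(\C)$, there is a matrix $\Omega$ of rational functions with finite poles in $P$ such that the following holds.
The equation $y'=\Omega y$ has a fundamental matrix $Y$ on $U$ that continues to $YH_p$ along the standard loop around each $p\in P$.
\end{lemma}

This is the version that permits poles of higher order and a singularity at infinity.
It is not used for the results of Section~\ref{sec:implications}.

\subsection{Main Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Take $\cC,u_*,\epsilon$ from Lemma~\ref{lem:tolerance}.
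Choose an integer $R$ with $\cC$ in the interior of $\B_R$, and put $\chi(x)=R^2-|x|^2$.
ReLU networks are uniformly dense in the continuous functions on a compact set \citep{leshno93}.
Choose one, $u$, with $|u-u_*/\chi|\le\epsilon/(2R^2)$ on $[0,1]\times\cC$.
By Lemma~\ref{lem:soft}, we have $|u_\lambda-u|\le\epsilon/(2R^2)$ for
\[
\lambda\ge\lambda_0:=4R^2L(WB)^L/\epsilon .
\]
Hence $|\chi u_\lambda-u_*|\le\epsilon$ on $[0,1]\times\cC$.

The right side of \eqref{eq:flow} is analytic everywhere and vanishes on the boundary of $\B_R$.
Solutions that start in $\B_R$ therefore stay there, in both time directions.
By analytic dependence on initial conditions, $F$ is an analytic diffeomorphism of $\B_R$.
Lemma~\ref{lem:tolerance}, with $c(t)=\chi(x(t))\,u_\lambda(t,x(t))$, gives the remaining claims.

For the last assertion, Weierstrass's theorem gives a polynomial with coefficients in $\mathbb Q(i)$ within $\epsilon/(2R^2)$ of $u$ on $[0,1]\times\cC$.
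The same argument applies to it.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:translate}}\label{app:translate}

\begin{proof}
Number the branches $1,\dots,N$.
Let $H_\nu\in\mathrm{GL}_{d+1}(\C)$ be the matrix with $H_\nu(1,v)=(1,G_\nu(v))$ for all $v$.
Take $\Omega$ and $Y$ from Lemma~\ref{lem:plemelj}, and use the chart $\xi(z,y)=Y(z)^{-1}y$.
Along the standard loop around $\nu$, the solution $Y\xi$ continues to $YH_\nu\xi$.
So $H_\nu$ lies in the monodromy group.

Apply Lemma~\ref{lem:step} to the system with the same states, guards $\{1\}\times K_\nu$ and maps $H_\nu$.
Put
\[
Z(q,v)=\{(z,\,Y(z)(1,v)):\ z\in\D_q\}.
\]
These discs are disjoint, because $z$ determines $q$ and $\xi$ determines $v$.
The lemma gives $F(Z(q,v))\subset Z(f(q,v))$ on the domain of $f$.
Induction on $n$ proves the theorem.
\end{proof}

\section{Real-Time Analytic Universality}

\subsection{The Stack Equation}

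Use the principal branch of $(1-\zeta^2)^{\pm i}$ on the plane slit along $(-\infty,-1]$ and $[1,\infty)$.
This domain contains $U$ and $0$.
Define
\[
\kappa=\int_0^1(1-w^2)^{-i}\,dw=\frac{\Gamma(\frac12)\,\Gamma(1-i)}{2\,\Gamma(\frac32-i)} .
\]
The Gamma function is finite and nonzero at these points, so $\kappa\ne0$.

\begin{lemma}\label{lem:stack}
The function
\[
\xi(\zeta,y)=\frac1\kappa\Bigl(\int_0^\zeta(1-w^2)^{-i}\,dw-(1-\zeta^2)^{-i}\,y\Bigr)
\]
is a chart for \eqref{eq:stack}.
In this chart, the standard loop around $b\in\{-1,1\}$ acts by the map $g_b$ of \eqref{eq:push}.
\end{lemma}
\begin{proof}
Along a solution,
\[
\frac{d}{d\zeta}\bigl[(1-\zeta^2)^{-i}y\bigr]
=(1-\zeta^2)^{-i}\Bigl(y'+\frac{2i\zeta y}{1-\zeta^2}\Bigr)=(1-\zeta^2)^{-i}.
\]
Hence $\xi$ is constant along solutions.
Since $\int_0^b(1-w^2)^{-i}dw=b\kappa$, the solution with label $\xi$ is
\[
y=y_b(\zeta)-\kappa(\xi-b)(1-\zeta^2)^i,
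\qquad
y_b(\zeta)=(1-\zeta^2)^i\int_b^\zeta(1-w^2)^{-i}\,dw .
\]
For $\zeta$ near $b$, substitute $w=b+t(\zeta-b)$.
We have $1-w^2=(1-bw)(1+bw)$ and $1-bw=t(1-b\zeta)$, so
\[
y_b(\zeta)=(\zeta-b)(1+b\zeta)^i\int_0^1t^{-i}\bigl(2+bt(\zeta-b)\bigr)^{-i}\,dt .
\]
This is holomorphic on a full disc about $b$, so the loop leaves $y_b$ unchanged.
The loop adds $2\pi i$ to $\log(1-\zeta^2)$, and hence multiplies $(1-\zeta^2)^i$ by $e^{-2\pi}$.
Thus it multiplies $\xi-b$ by $\rho$.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:moore}}\label{app:moore}

\begin{proof}
\textbf{The Equation.}
For $j=1,\dots,k$, let $y_j$ obey \eqref{eq:stack} in the variable $\zeta_j=z-3j$, with the chart $\xi_j$ of Lemma~\ref{lem:stack}.
Take $\Pi(z)=\prod_j(1-\zeta_j^2)$.
Then $X$ has coefficients in $\mathbb Z[i]$.
The $2k$ poles $3j\pm1$ are distinct.
The standard loop around $3j+b$ applies $g_b$ to $\xi_j$.
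It fixes every other label, since it is contractible in the complement of that stack's poles.
The monodromy group therefore contains every map that acts on each coordinate by a composition of $g_1$, $g_{-1}$ and their inverses.

\textbf{The Code.}
Fix an injection $\code:\Sigma\cup\{\bot\}\to\{-1,1\}^\ell$, and extend it to words by concatenation.
For a word $w$ with $\code(w)=b_1\cdots b_n$, write $g[w]=g_{b_1}\circ\cdots\circ g_{b_n}$.
Stacks are written with the top symbol first.

Let $\Delta=\{\xi\in\C:|\xi|\le2\}$.
Since $3\rho<0.01$, the disc $g_b(\Delta)$ lies within $0.01$ of $b$.
So $g_1(\Delta)$ and $g_{-1}(\Delta)$ are disjoint subsets of $\Delta$.
It follows that $g[w](\Delta)$ and $g[w'](\Delta)$ are disjoint unless one word is a prefix of the other.
For $s=(q,w_1,\dots,w_k)$, define
\[
\cR_s=\{x:\ z\in\D_q,\ \ \xi_j(x)\in g[w_j\bot](\Delta)\text{ for all }j\}.
\]
These sets are compact and pairwise disjoint.
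Let $\Enc(s)$ be the point with $z=z_q$ and $\xi_j=g[w_j\bot](0)$.

\textbf{Property (i).}
Take one branch for each tuple $(q,a_1,\dots,a_k)$ that $\M$ can read.
It leads from $q$ to the state chosen by $\M$, and its guard is $\prod_jg[a_j](\Delta)$.
On coordinate $j$, its map is $g[v_j]\circ g[a_j]^{-1}$ if $a_j\ne\bot$, and $g[v_j]$ if $a_j=\bot$.
This is a branching system whose maps lie in the monodromy group.
If stack $j$ changes from $w_j$ to $w'_j$, the active branch acts by
\begin{equation}\label{eq:residual}
g[w_j\bot](\theta)\longmapsto g[w'_j\bot](\theta)\qquad(\theta\in\Delta).
\end{equation}
Lemma~\ref{lem:step} now gives (i), with all regions in the interior of $\B_R$.
With the polynomial controller and an integer $R$, the vector field has rational coefficients in real coordinates.

\textbf{Properties (ii) and (iii).}
In the coordinates $(z,\xi)$, the region $\cR_s$ is a product of closed discs centered at $\Enc(s)$.
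All their radii are at least $\rho^{\ell|s|}$.
These coordinates form a diffeomorphism of $U\times\C^k$ that is Lipschitz on each set $\{x\in\B_R:z\in\D_q\}$.
Also, all regions lie in one compact subset of the interior of $\B_R$.
This gives (ii).
The finitely many sets $\{x:z\in\D_{q_\nu},\ \xi(x)\in K_\nu\}$ are compact and disjoint, which gives (iii).

\textbf{Property (iv).}
Write $\xi_j=\alpha_j(z)+\beta_j(z)y_j$.
The encoder applies $O(|s|)$ maps $g_b$ and then solves for $y_j$.
It uses only the computable constants $\rho$, $\alpha_j(z_q)$ and $\beta_j(z_q)$.

The decoder first reads $q$ from $z$.
The functions $\alpha_j,\beta_j$ are holomorphic for $|z-z_q|<2$.
Their Taylor polynomials of degree $N$ at $z_q$ therefore give $\xi_j$ with error $O((2/3)^N)$, uniformly for $x\in\B_R$ with $z\in\D_q$.
The identities
\[
(1-\zeta_j^2)\beta_j'=2i\zeta_j\beta_j,\qquad\alpha_j'=-\beta_j
\]
give a three-term recurrence for the Taylor coefficients.
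So $O(n)$ operations compute $\xi_j$ to within $\rho^n/2$.

From this approximation, repeatedly take the sign $b$ of the real part and apply $g_b^{-1}$.
During the first $n$ readings the error stays below $\frac12$.
Until the code word ends, the true value is within $0.01$ of the correct bit.
Thus the first $n$ bits of $\code(w_j\bot)$, or all its bits if it is shorter, are read correctly.
Double $n$ until $\bot$ has appeared on every stack.
The total cost is $O(|s|)$.
\end{proof}

\begin{remark}[Exact Decoder Preimages]\label{rem:cr}
Add a clock stack that receives $k+1$ symbols in every step, so that $|\M(s)|>|s|$ for all $s$.
For $n=|s|$, let $\xi_j^{[n]}$ be a Taylor approximation of degree $O(n)$ with error at most $2^{-n-3}\rho^{\ell n}$.
Define
\[
\cR'_s=\bigl\{x\in\B_R:\ z\in\D_q,\ \ |g[w_j\bot]^{-1}(\xi_j^{[n]}(x))|\le2-2^{-n}\text{ for all }j\bigr\}.
\]
The quantity inside the absolute value is within $2^{-n-3}$ of $\theta_j=g[w_j\bot]^{-1}(\xi_j(x))$.
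On $\cR'_s$ we thus have $|\theta_j|\le2-\frac78\,2^{-n}$, so $\cR'_s\subset\cR_s$.
By \eqref{eq:residual}, one step preserves $\theta_j$.
The next size $n'\ge n+1$ satisfies
\[
2-\tfrac78\,2^{-n}+2^{-n'-3}\le2-2^{-n'},
\]
so $F(\cR'_s)\subset\cR'_{\M(s)}$.
Each $\cR'_s$ is a product of discs in the coordinates $(z,\xi^{[n]})$ and contains the points of $\cR_s$ with all $|\theta_j|\le1$.
Hence (ii) and (iii) persist.
Finally, let the decoder compute $s$ as before and return it only if $x\in\cR'_s$.
This costs $O(|s|)$ further operations, and the decoder returns $s$ exactly on $\cR'_s$.
\end{remark}

\section{Proofs of the Remaining Implications}

In the first two proofs, $\cC,u_*,\epsilon$ and $R$ are those used for Theorem~\ref{thm:moore}.

\subsection{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

\begin{proof}
For a complex-valued polynomial $p(x,\omega)$, consider
\[
\dot x=|\omega|^2\,p\,X(x),\qquad
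\dot\omega=\bigl(i-\langle x,\,p\,X(x)\rangle\bigr)\,\omega ,
\]
where $\langle\cdot,\cdot\rangle$ is the real inner product.
This field preserves $|x|^2+|\omega|^2$.
If $\omega(0)>0$, then $\omega$ never vanishes and $\arg\omega(t)=t$ modulo $2\pi$.

On the compact part of the sphere where $x\in\cC$, we have $\omega\ne0$.
Taking $\arg\omega\in[0,2\pi)$, the function $u_*(\arg\omega/2\pi,\,x)$ is continuous there, because $u_*$ vanishes at times $0$ and $1$.
By Weierstrass's theorem, we can choose $p$ with coefficients in $\mathbb Q(i)$ such that
\[
\bigl|2\pi|\omega|^2p(x,\omega)-u_*(\arg\omega/2\pi,\,x)\bigr|\le\epsilon
\]
on this set.
For each $n$, the curve $\tau\mapsto x(2\pi(n+\tau))$ then satisfies \eqref{eq:close}.
Lemma~\ref{lem:tolerance}, equation \eqref{eq:residual} and induction on $n$ give the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:manifold}}\label{app:manifold}

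\begin{proof}
Every closed analytic manifold embeds analytically in a Euclidean space \citep{morrey58}.
Fix such an embedding and the induced metric.
Let $\Psi:\cM\to\R^n$ be the orthogonal projection onto the tangent space at one point, with that point as origin, followed by a dilation.
For a large dilation, $\Psi$ maps a neighborhood $O$ of the point diffeomorphically onto an open set containing $\B_R\times\B'$.
The function $J=\det(d\Psi^*d\Psi)$ is analytic on $\cM$ and positive on $O$.

For a polynomial $p$ on $\R\times\R^n$, put $V=(pX,0)$ and
\[
\widetilde V=\operatorname{adj}(d\Psi^*d\Psi)\,d\Psi^*\,(V\circ\Psi).
\]
This is a time-dependent analytic vector field on $\cM$, and $d\Psi(\widetilde V)=J\cdot(V\circ\Psi)$.
Its time-one map is an analytic diffeomorphism, since $\cM$ is closed.

Identify $O$ with $\Psi(O)$, and choose $p$ with $|Jp-u_*|\le\epsilon$ on $[0,1]\times\cC\times\B'$.
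Consider a trajectory that starts in $\cR_s\times\B'$.
Its last $n-2k-2$ coordinates under $\Psi$ are constant.
It cannot leave $O$ while its first coordinates stay in $\cC$, because $\cC\times\B'$ is a compact subset of $O$.
So \eqref{eq:close} holds with $c=Jp$.
Lemma~\ref{lem:tolerance} and \eqref{eq:residual} give the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

\begin{proof}
We use two standard facts.
The ring of analytic functions on $\cM$ is Noetherian \citep{frisch67}.
A compact semianalytic set has finitely many connected components \citep{bm88}.

Let $Z$ be the common zero set of the functions $\prod_{a\in V}(h\circ F^n-a)$ for $n\ge0$.
It consists of the points whose readout sequence stays in $V$.
By the first fact, finitely many of these functions define $Z$.
By the second, $Z$ has finitely many components.
The function $h$ is continuous and finite-valued on $Z$, so it is constant on each component.
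Also $F(Z)\subset Z$, so $F$ maps each component into a component.
The readout sequence is therefore determined by the orbit of the initial component under a self-map of a finite set.
\end{proof}

\end{document}
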